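# Inexact Orthogonalization Is as Hard as Exact Matrix Multiplication, Even at Cosine 0.53

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as Muon need only a rough approximation of the polar factor, and recent Newton-Schulz schemes use this tolerance to save matrix products. We ask whether it allows an algorithm of any kind to be polynomially faster than one product. We show that it does not. Suppose that an algorithm runs in time $O(N^\tau)$ on $N\times N$ matrices of condition number at most $\sqrt N$, and that its output has cosine similarity at least $0.53$ with the polar factor. Then integer matrices can be multiplied exactly in time $O(n^{\tau+\varepsilon})$ for every $\varepsilon>0$. The same holds for any fixed spectral error below one, which is sharp, and for orthogonalizing any fixed fraction of the singular directions. The reduction treats the algorithm as a black box. For arithmetic algorithms that preserve singular vectors, we prove a matching lower bound already at bounded condition number.

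## 1 Introduction

An invertible matrix $X\in\mathbb R^{N\times N}$ with singular value decomposition $U\Sigma V^T$ has the polar factor $W=\operatorname{polar}(X)=UV^T$. This is the orthogonal matrix closest to $X$, and it is the update direction of Muon (Jordan et al., 2024). It is usually computed by a variant of the Newton-Schulz iteration
$$X_{j+1}=\tfrac32X_j-\tfrac12X_jX_j^TX_j,\qquad X_0=X/\|X\|_F. \tag{1}$$
If the condition number $\kappa(X)$ is polynomial in $N$, then $O(\log N)$ products give inverse-polynomial accuracy.

Training needs much less accuracy. The CANS method of Grishina, Smirnov and Rakhuba (2025) only moves the singular values into $[1-\delta,1+\delta]$, with $\delta$ as large as $0.3$, and uses the slack to shorten the iteration. It is natural to ask how much such slack can buy when the method need not be a polynomial at all.

There is a reason to hope for a large gain. The nuclear norm, whose gradient is the polar factor, can be estimated to any fixed relative accuracy in time $\tilde O(N^{7/3})$ without fast matrix multiplication (Musco et al., 2018). An algorithm judged in the Frobenius norm also has a great deal of freedom, since it may be completely wrong on a constant fraction of all directions.

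We show that this freedom does not improve the exponent. Our contributions are:

- We reduce exact matrix multiplication to orthogonalization with cosine above $\sqrt{1-64/(9\pi^2)}=0.5286\ldots$, on inputs with $\kappa(X)\le\sqrt N$ (Theorem 3.1(a)). The algorithm may use sketching, quantization, randomness or any other tool.
- If the output is a contraction that reverses no direction, we show that any positive constant correlation suffices (Theorem 3.1(b)). This covers every spectral error $\delta<1$.
- For arithmetic algorithms that keep the singular vectors, we show that any guaranteed reduction of the condition number costs a constant fraction of the tensor rank of matrix multiplication (Theorem 4.1).

## 2 Related work

**Iterative methods.** Iteration (1) goes back to Kovarik (1970) and Björck and Bowie (1971). Its coefficients were optimized by Chen and Chow (2014), Grishina et al. (2025) and Amsel et al. (2025). The last paper proves optimality among compositions of prescribed degrees. Du and Su (2026) search a larger family of polynomial circuits. Guarantees within these families do not constrain other kinds of methods, such as low-rank updates (Ahn et al., 2025) or row normalization (Yuan et al., 2026).

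**Hardness in linear algebra.** Exact inversion is as hard as multiplication, because a product can be embedded in a Schur complement (see Bürgisser et al., 1997). We use the same embedding. The closest hardness result we know for approximation is by Musco et al. (2018), who reduce triangle detection to estimating spectral sums. Their reduction needs inverse-polynomial error, and at constant error they give faster algorithms.

**Error correction.** A product with few wrong entries can be repaired (Gąsieniec et al., 2017). Over finite fields, an algorithm that gets enough entries right can be made exact (Gola et al., 2024; Hirahara and Shimizu, 2025; Couteau et al., 2026). Our last step is the self-correction of Blum et al. (1993), in the form used by Gola et al. The difficulty is to reach that step, since an orthogonalizer need not get any entry right.

**Tools.** We use low-rank approximation with additive error (Frieze et al., 2004), implemented with CountSketch (Charikar et al., 2002; Clarkson and Woodruff, 2013). Lemma A.1 is a version of the multiplicative perturbation bound of Li (1997). The graded chain in Lemma A.2 resembles the chains of Vitagliano et al. (2010). Lemma A.3 uses Wigner's moment method.

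## 3 From crude orthogonalization to exact products

### 3.1 The main theorem

We write $\|\cdot\|$ for the spectral norm. For square matrices of order $n$ we put
$$\langle G,H\rangle=\frac1n\operatorname{tr}G^TH,\qquad |G|=\langle G,G\rangle^{1/2},\qquad \cos(G,H)=\frac{\langle G,H\rangle}{|G|\,|H|},$$
with cosine zero if either matrix vanishes. Orthogonal matrices satisfy $|W|=1$. Let
$$\gamma=\frac8{3\pi}=0.8488\ldots,\qquad \rho_0=\sqrt{1-\gamma^2}=0.5286\ldots$$

Time is measured on a randomized word RAM. Matrices are explicit arrays of fixed-point numbers of polylogarithmic length, and $\tilde O$ hides polylogarithmic factors. We call an $N\times N$ matrix a *valid input* if its entries are integers of magnitude at most $N^3$ and its condition number is at most $\sqrt N$.

**Theorem 3.1.** *Let $\tau\ge2$ and $\rho\in(0,1]$ be constants. Suppose that a possibly randomized algorithm maps every valid input $X$ to a matrix $Y$ in time $O(N^\tau)$. With $W=\operatorname{polar}(X)$, suppose that it has one of the following guarantees.*

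*(a) $\mathbb E\cos(Y,W)\ge\rho$, where $\rho>\rho_0$.*

*(b) $\|Y\|\le1$, $\;W^TY+Y^TW\succeq0$, and $\mathbb E\langle Y,W\rangle\ge\rho$.*

*Then for every $\varepsilon>0$, two $n\times n$ integer matrices with entries of polylogarithmic length can be multiplied exactly, with high probability, in time $O(n^{\tau+\varepsilon})$.*

*Proof.* See Appendix C. ∎

Iteration (1), run with $O(\log N)$ bits, gives the converse. Each of the two tasks therefore has exactly the exponent of matrix multiplication, whatever its value is. A recent preprint bounds that value by $9/4$ (OpenAI, 2026).

To prove the theorem, we split a product into thin products $AB$ with $A\in\mathbb R^{n\times k}$ and $B\in\mathbb R^{k\times n}$. We keep an explicit approximation $C$ and repeatedly shrink the residual
$$R=AB-C,$$
which is never formed. Let $R_{(r)}$ be a best approximation of $R$ of rank at most $r$. For a small constant $\eta$, we call $(A,B,C,\nu)$ an *admissible state* if
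$$(1-\eta)\nu\le|R|\le\nu$$
and we know upper bounds on $\|A\|$ and $\|B\|$ whose product is at most $\nu\sqrt n\log^2n$. Throughout, $n$ is sufficiently large.

### 3.2 Residuals without dominant directions

A Schur complement lets us present $R$ to the orthogonalizer without computing it. Two obstacles remain. First, a matrix correlated with $\operatorname{polar}(R)$ can be orthogonal to $R$. Second, the orthogonalizer may achieve all of its correlation on the pivot block, which tells us nothing about $R$.

For the first obstacle, we apply a cheap random linear map to $R$. The singular values of the image nearly follow the quarter-circle law, so its cosine with its own polar factor is about $\gamma$. This is the source of the threshold $\rho_0$. For the second obstacle, we attach a graded chain that repeats the informative block many times in the polar factor, while using the pivot only once.

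**Proposition 3.2.** *Under either guarantee of Theorem 3.1, there are $\eta,\alpha\in(0,\frac12)$, depending only on $\rho$, with the following property. Let $1\le r\le n$ and $k=O(r)$. From an admissible state one can compute an explicit random matrix $\Delta$, using one valid input of order $N=\tilde O(n^2/r)$ and $\tilde O(N^2)$ further time. If $|R_{(r)}|\le\eta\nu$, then*
$$\mathbb E|R-\Delta|^2\le(1-\alpha^2/2)|R|^2.$$

*Proof.* See Appendix A. ∎

The constant that bounds $k/r$ affects the running time. It is essential below that it does not affect $\eta$ or $\alpha$.

### 3.3 Residuals with dominant directions

The orthogonalizer is free to ignore a residual that is concentrated on few directions. Such a residual can instead be found by sketching. For a constant $K\ge2$ and large $k\le n$, set
$$\ell=\lfloor k/K\rfloor,\qquad r=\lfloor\eta^2\ell/16\rfloor. \tag{2}$$

**Proposition 3.3.** *For an admissible state there are random matrices $P\in\mathbb R^{n\times\ell}$ and $Q\in\mathbb R^{\ell\times n}$ with $\|P\|\le1$ and $\mathbb E\|Q\|_F^2\le2n\nu^2$, such that $|R_{(r)}|>\eta\nu$ implies*
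$$\mathbb E|R-PQ|^2\le(1-\eta^2/2)|R|^2.$$
*They can be computed to any inverse-polynomial accuracy with $\tilde O(n/k)$ products of order $k$ and $\tilde O(n^2)$ further time.*

*Proof.* See Appendix B. ∎

### 3.4 The reduction

The correction $PQ$ comes in factored form, and multiplying it out would be too expensive. However, it is again a thin product, and its inner dimension is $K$ times smaller. We need it only to constant relative accuracy, so we approximate it recursively.

Put $c=\min(\alpha^2,\eta^2)/2$. We test a candidate correction $G$ by estimating norms with random vectors. The test accepts if $|R-G|\le(1-c/5)|R|$ and rejects if $|R-G|>(1-c/6)|R|$. A factored candidate must also satisfy $\|Q\|_F^2\le9n\nu^2/c$. The constant $\zeta>0$ below is chosen in Appendix C.

> **Algorithm 1.** $\mathrm{Approx}(A,B,t)$.
>
> **Input:** factors of inner dimension $k$; a tolerance $t$.
>
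> 1. If $k\le n^{1-\zeta}$, compute $AB$ exactly and return it.
> 2. Set $C=0$.
> 3. Find $\nu$ with $(1-\eta)\nu\le|AB-C|\le\nu$. If $\nu\le t$, return $C$.
> 4. With $\ell,r$ from (2), draw candidates $\Delta$ and $PQ$ until one passes the test.
> 5. If $\Delta$ passed, add it to $C$. Otherwise add $\mathrm{Approx}(P,Q,c\nu/24)$ to $C$.
> 6. Go to step 3.

Below the root, the branching of this recursion depends only on $\rho$, whereas $K$ can be any constant. For large $K$, the remaining exact products are polynomially cheaper than the product we started with. The reduction thus improves any multiplication algorithm whose exponent exceeds $\tau$. We apply it finitely many times, starting from the schoolbook method.

## 4 Well-conditioned matrices

Grishina et al. also use $\delta$-orthogonalization as a preprocessing step, which works because it keeps the singular vectors. Under that requirement, no growth of the condition number is needed for a lower bound.

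Here an algorithm is a finite computation tree over $\mathbb R$, with arbitrary constants, comparisons, arithmetic operations and square roots. This includes CANS with Gelfand normalization by $\|(X^TX)^2\|_F^{1/4}$. Let $\mathrm R(m)$ be the real tensor rank of $m\times m$ matrix multiplication.

**Theorem 4.1.** *Let $a,\delta\in(0,1)$ satisfy $(1+\delta)/(1-\delta)<1/a$. Suppose that for every $N\times N$ matrix $X$ with singular values in $[a,1]$, an algorithm returns $UDV^T$, where $X=U\Sigma V^T$ is an SVD and $D$ is diagonal with entries in $[1-\delta,1+\delta]$. Then on some input it performs at least $\frac12\mathrm R(\lfloor N/3\rfloor)$ multiplications, divisions and square roots.*

*Proof.* See Appendix D. ∎

The bound is $\Omega(N^\omega)$, where $\omega$ is the algebraic exponent of matrix multiplication. The condition on $a$ and $\delta$ is sharp, since otherwise a fixed multiple of $X$ is a correct answer.

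## 5 Applications

### 5.1 Orthogonalization

**Corollary 5.1.** *On valid inputs, each of the following tasks has the same exponent as matrix multiplication.*

1. *Find $Y$ with $\|Y-W\|_F\le\delta\|W\|_F$, for a fixed $0<\delta<8/(3\pi)$.*
2. *Find $Y$ with $\|Y-W\|\le\delta$, for a fixed $0<\delta<1$.*

*Proof.* In the first task, $\cos(Y,W)\ge\sqrt{1-\delta^2}>\rho_0$. In the second, $Y/2$ satisfies (b) with $\rho=(1-\delta)/2$. Iteration (1) gives the upper bounds. ∎

The second range is the largest possible, because $Y=0$ has spectral error one.

Guarantee (b) also holds for $Y=UDV^T$ whenever $0\preceq D\preceq I$ and $\operatorname{tr}D\ge\rho N$. The lower bound therefore applies to a method that orthogonalizes one percent of the singular directions, of its own choice, and discards the rest.

### 5.2 Muon optimizer

Muon's direction maximizes $\langle Y,X\rangle$ over $\|Y\|\le1$.

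**Corollary 5.2.** *The conclusion of Theorem 3.1 holds for an algorithm that returns $Y$ with $\|Y\|\le1$ and $\langle Y,X\rangle\ge(1-0.47/\sqrt N)\langle W,X\rangle$.*

*Proof.* Write $X=WH$ and $\Theta=(W^TY+Y^TW)/2\preceq I$. Then
$$\sigma_{\min}(X)\,(1-\langle Y,W\rangle)\le\langle I-\Theta,H\rangle=\langle W-Y,X\rangle\le0.47\,\|X\|/\sqrt N.$$
Hence $\cos(Y,W)\ge\langle Y,W\rangle\ge0.53$. ∎

The reduction uses only the orthogonalizer, elementary sketches and schoolbook products. Any truly subcubic replacement for Newton-Schulz with one of these guarantees would therefore give a truly subcubic multiplication algorithm by itself.

## 6 Conclusion

Allowing a large orthogonalization error can reduce the number of products, but it cannot improve the exponent. This remains true when the error is measured only on average over directions and the condition number is at most $\sqrt N$.

Our bounds are worst-case and asymptotic, and the constants in the reduction are large. We do not settle three cases:

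- cosines at most $\rho_0$, without the conditions in (b);
- bounded condition numbers, when the singular vectors may be perturbed;
- a constant-factor guarantee for Muon's linear objective alone.

## A Proof of Proposition 3.2

We begin with three lemmas.

**Lemma A.1.** *Along a smooth path of invertible matrices $X$, the polar factor satisfies $\|\dot W\|_F\le\|\dot X\|_F/\sigma_{\min}(X)$. If $\dot X=EX+XF$, then also*
$$\|\dot W\|_F\le\sqrt2\,(\|E\|_F+\|F\|_F).$$

*Proof.* Let $X=U\Sigma V^T$ and $Z=U^T\dot XV$. Differentiating $W^TW=I$ and $W^TX=X^TW$ gives
$$(U^T\dot WV)_{ij}=\frac{Z_{ij}-Z_{ji}}{\sigma_i+\sigma_j}.$$
This proves the first bound. If $\dot X=EX$, then $Z_{ij}=E'_{ij}\sigma_j$ with $E'=U^TEU$. The displayed entry then has magnitude at most $\max(|E'_{ij}|,|E'_{ji}|)$, so $\|\dot W\|_F\le\sqrt2\|E\|_F$. The term $XF$ is treated in the same way, and the two contributions add. ∎

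**Lemma A.2.** *For $\eta\in(0,1)$ and odd $L$, there is an $L\times L$ matrix $J$ such that $Z(s)=se_1e_1^T+J$ has the following properties.*

1. *$\|\operatorname{polar}Z(s)-\operatorname{sign}(s)I\|_F\le\eta$ whenever $\eta\le|s|\le1/\eta$.*
2. *$\|Z(s)^{-1}\|$ is bounded on the whole set $|s|\ge\eta$.*

*Proof.* Let $J_0$ have $1$ on the superdiagonal, $-1$ on the subdiagonal and zeros elsewhere. Put $J=\Gamma J_0\Gamma$, where $\Gamma=\operatorname{diag}(1,\theta,\dots,\theta^{L-1})$.

Gaussian elimination on $se_1e_1^T+J_0$ has pivots $d_1=s$ and $d_{j+1}=1/d_j$. All of them have the sign of $s$. Consequently
$$Z(s)=(I+E)\,\Gamma\operatorname{diag}(d_j)\,\Gamma\,(I+F),$$
where the only nonzero entries of $E$ and $F$ are $-E_{j+1,j}=F_{j,j+1}=\theta/d_j$. These have magnitude at most $\theta/\eta$ when $\eta\le|s|\le1/\eta$.

Replace $E,F$ by $tE,tF$ for $0\le t\le1$. The resulting path satisfies $\dot Z=E(I+tE)^{-1}Z+Z(I+tF)^{-1}F$, and its polar factor at $t=0$ is $\operatorname{sign}(s)I$. Lemma A.1 gives the first claim for small $\theta>0$.

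The matrix $J$ is skew-symmetric of odd order, so $\det J=0$. Deleting its first row and column leaves a nonsingular tridiagonal matrix. Hence $\det Z(s)$ is a nonzero constant times $s$. The cofactors are affine in $s$, so Cramer's rule gives the second claim. ∎

For a square matrix $G$, define the $q\times q$ block matrix
$$\mathcal S_q(G)=q^{-1/2}\,[\,U_{ab}\,G\,V_{ab}\,]_{a,b=1}^q,$$
where all $U_{ab},V_{ab}$ are independent uniform signed permutation matrices. Every realization of $\mathcal S_q$ is a linear isometry for $|\cdot|$.

Let $\bar f(G)$ denote the average of a function $f$ over the singular values of $G$. If $f$ is 1-Lipschitz, Mirsky's inequality gives $|\bar f(G)-\bar f(G')|\le|G-G'|$.

Let $\mu$ be the quarter-circle law, with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. Its mean is $\gamma$, and its moment of order $2p$ is the Catalan number $\mathrm{Cat}_p$.

**Lemma A.3.** *For every $\eta\in(0,1)$ there is $q_2$ with the following property. Let $R$ have order $n$, with $1-\eta\le|R|\le1$ and $|R_{(r)}|\le\eta$. Put $q_1=\lceil n/r\rceil$ and $S=\mathcal S_{q_2}(\mathcal S_{q_1}(R))$. Then every 1-Lipschitz $f$ satisfies*
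$$\Big|\mathbb E\bar f(S)-\int f\,d\mu\Big|\le6\eta.$$

*Proof.* (i) Fix a matrix $G$. The blocks $G_{ab}=U_{ab}GV_{ab}$ are independent and have mean zero. They satisfy $\mathbb E\,G_{ab}G_{ab}^T=\mathbb E\,G_{ab}^TG_{ab}=|G|^2I$.

Let $m_{2p}$ be the expected average of $\sigma^{2p}$ over the singular values of $\mathcal S_q(G)$. It equals $q^{-p-1}$ times a sum of expected normalized traces of products of blocks. The sum runs over closed walks of length $2p$ in the complete bipartite graph $K_{q,q}$ that start on the row side.

A walk that uses some edge exactly once contributes zero. Every other walk visits at most $p+1$ vertices. There are $O_p(q^p)$ walks with at most $p$ vertices, and each contributes at most $\|G\|^{2p}$ in magnitude. The remaining walks traverse each edge of a tree twice, and their number is $\mathrm{Cat}_pq^{p+1}+O_p(q^p)$. Removing leaves one at a time shows that each contributes $|G|^{2p}$. Thus
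$$m_{2p}=\mathrm{Cat}_p|G|^{2p}+O_p(\|G\|^{2p}/q). \tag{3}$$
For $p=2$, there are $2q^2(q-1)$ walks that use two edges and $q^2$ that use one. This gives the sharper bound
$$m_4\le2|G|^4+\|G\|^2|G|^2/q. \tag{4}$$

(ii) We claim that for some $q_2=q_2(\eta)$, every $G$ with $\|G\|\le2/\eta$ and every 1-Lipschitz $f$ satisfy
$$\Big|\mathbb E\bar f(\mathcal S_{q_2}G)-\int f(|G|x)\,d\mu(x)\Big|\le\eta. \tag{5}$$
Otherwise, take counterexamples with $q\to\infty$ and $|G|\to g$. By (3), the even moments of the expected singular value distributions converge to those of $\mu$ dilated by $g$. This compactly supported law on $[0,\infty)$ is determined by its even moments, so the distributions converge weakly. Their second moments are bounded, so they also converge in the Wasserstein distance $W_1$. This is a contradiction.

(iii) The tail $R_0=R-R_{(r)}$ satisfies $\|R_0\|^2\le\|R\|_F^2/r\le q_1$. By (4), $\mathcal S_{q_1}R_0$ has $m_4\le3$. Let $G$ be obtained from $\mathcal S_{q_1}R_0$ by setting the singular values above $2/\eta$ to zero. Then $\mathbb E|\mathcal S_{q_1}R_0-G|^2\le3\eta^2/4$, and so
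$$\mathbb E|\mathcal S_{q_1}R-G|\le2\eta,\qquad \mathbb E\big|\,|G|-1\,\big|\le3\eta.$$
Replacing $S$ by $\mathcal S_{q_2}G$ changes $\mathbb E\bar f$ by at most $2\eta$. Applying (5) conditionally on $G$ costs $\eta$. Removing the dilation by $|G|$ costs at most $3\eta$. ∎

*Proof of Proposition 3.2.* Scale so that $\nu=1$. The constant $\eta$ is chosen in steps (iv) and (v).

**(i) Repeating the informative block.** Let $S=\mathcal S_{q_2}(\mathcal S_{q_1}(R))$, with $q_1,q_2$ as in Lemma A.3. Its order is $m=qn$, where $q=q_1q_2$. Fix an odd constant $L\ge2q_2k/(\eta^2r)$, take $J$ from Lemma A.2, and put
$$T=\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\qquad H=\begin{pmatrix}\eta I&S\\S^T&-\eta I\end{pmatrix},\qquad M=e_1e_1^T\otimes H+J\otimes I_{2m}.$$
The eigenvalues of $H$ are $\pm\sqrt{\sigma_i(S)^2+\eta^2}$. Diagonalizing $H$ makes $M$ orthogonally similar to the direct sum of the matrices $Z(s)$ over these eigenvalues. Hence $\|M^{-1}\|=O(1)$. Since $\|S\|\le\sqrt m$, we also have $\|M\|=O(\sqrt m)$.

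We have $|H|^2\le2$, so at most a fraction $2\eta^2$ of the eigenvalues exceed $1/\eta$ in magnitude. Two orthogonal matrices differ by at most $2$ in $|\cdot|$. Lemma A.2 therefore gives
$$|\operatorname{polar}M-I_L\otimes\operatorname{sign}H|^2\le\eta^2+8\eta^2=9\eta^2. \tag{6}$$

**(ii) An explicit input.** For any $q'$ we have $\mathcal S_{q'}(AB)=q'^{-1/2}A'B'$. Here block column $(a,b)$ of $A'$ holds $U_{ab}A$ in block row $a$, and block row $(a,b)$ of $B'$ holds $BV_{ab}$ in block column $b$. All other blocks are zero. The inner dimension is $q'^2k$, and
$$\|A'\|\le\sqrt{q'}\,\|A\|,\qquad \|B'\|\le\sqrt{q'}\,\|B\|.$$

Apply this for $q_1$ and then $q_2$, balance the two factors by a scalar, and account for both $S$ and $S^T$. We obtain
$$M=M_0+\mathcal A\mathcal B,\qquad \|\mathcal A\|,\|\mathcal B\|\le\sqrt u,\qquad u=\sqrt m\log^2n.$$
The matrix $M_0$ is $M$ with $-C$ in place of $R$. Thus $M_0$, $\mathcal A$ and $\mathcal B$ can be written down without any matrix product. The inner dimension is $w=2q^2k$, and the choice of $L$ gives $w\le\eta^2\cdot2mL$. Define
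$$X=\begin{pmatrix}uI_w&-\sqrt u\,\mathcal B\\ \sqrt u\,\mathcal A&M_0\end{pmatrix}
=\begin{pmatrix}I&0\\ \mathcal A/\sqrt u&I\end{pmatrix}
\begin{pmatrix}uI_w&0\\0&M\end{pmatrix}
\begin{pmatrix}I&-\mathcal B/\sqrt u\\0&I\end{pmatrix}.$$
Its order is $N_0=w+2mL=O(n^2/r)$. The outer factors and their inverses have norm at most $2$. So $\|X^{-1}\|=O(1)$ and $\|X\|=O(\sqrt m\log^2n)$.

Write the outer factors as $I+E$ and $I+F$. Then $E^2=F^2=0$ and $\|E\|_F,\|F\|_F\le\sqrt w$. The path with factors $I+tE$ and $I+tF$ satisfies $\dot X=EX+XF$. By Lemma A.1,
$$|\operatorname{polar}X-\operatorname{diag}(I_w,\operatorname{polar}M)|\le2\sqrt{2w/N_0}\le3\eta. \tag{7}$$

Put
$$W_0=\operatorname{diag}(I_w,\,I_L\otimes\operatorname{sign}H),\qquad \mathcal T(R)=(1-w/N_0)^{-1/2}\operatorname{diag}(0_w,\,I_L\otimes T).$$
The map $\mathcal T$ is a linear isometry for $|\cdot|$. Its adjoint $\mathcal T^*$ only scales, adds and permutes entries.

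Replace $X$, $W_0$ and $\mathcal T(R)$ by direct sums of $\lceil\log^5n\rceil$ copies of themselves, and let $N$ be the new order. Normalized inner products are unchanged, and now $\kappa(X)=o(\sqrt N)$. We suppress these copies in the notation.

Finally, multiply $X$ by $N^2$ and round to integers. The perturbation has Frobenius norm at most $N$, while the smallest singular value is $\Omega(N^2)$. The result is therefore a valid input. By Lemma A.1, (6) and (7), its polar factor $W$ satisfies
$$|W-W_0|\le7\eta. \tag{8}$$
Let $Y$ be the answer of the orthogonalizer. Nothing so far has used the assumption on $R_{(r)}$. From now on, assume $|R_{(r)}|\le\eta$.

**(iii) What is needed from $Y$.** It suffices to find $D$ with
$$|D|\le1,\qquad \mathbb E\langle D,R\rangle\ge\alpha|R|. \tag{9}$$
Indeed, put $h=\alpha(1-\eta)$ and $\Delta=hD$. Then $\alpha|R|/2\le h\le\alpha|R|$, and
$$\mathbb E|R-\Delta|^2\le|R|^2-2h\alpha|R|+h^2\le(1-\alpha^2/2)|R|^2.$$

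**(iv) Guarantee (a).** Let $x=\cos(Y,W_0)$ and $y=\cos(W_0,\mathcal TR)$. By (8), the expectation of $x$, conditional on the signed permutations, is at least $x_0=\rho-7\eta$.

The inner product $\langle\operatorname{sign}H,T\rangle$ is the average of $\sigma^2/\sqrt{\sigma^2+\eta^2}$ over the singular values of $S$. This function is at least $\max(\sigma-\eta,0)$. Hence $y\ge0$, and Lemma A.3 with $f(\sigma)=\sigma$ gives $\mathbb Ey\ge y_0=\gamma-8\eta$.

Decomposing both matrices along $W_0$ gives
$$\cos(Y,\mathcal TR)\ge xy-\sqrt{1-x^2}\sqrt{1-y^2}.$$
For small $\eta$ we have $x_0,y_0>0$, and conditioning gives $\mathbb E\,xy\ge x_0y_0$. By the Cauchy-Schwarz and Jensen inequalities,
$$\mathbb E\cos(Y,\mathcal TR)\ge x_0y_0-\sqrt{1-x_0^2}\sqrt{1-y_0^2}.$$
Since $\rho^2+\gamma^2>1$, the right side is positive for some $\eta$ depending only on $\rho$. Thus $D=\mathcal T^*(Y)/|Y|$ satisfies (9), where we take $D=0$ if $Y=0$.

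**(v) Guarantee (b).** Put
$$\Theta=\tfrac12(W^TY+Y^TW),\qquad \Pi=\operatorname{diag}\big(0_w,\,I_L\otimes(H^2)^{1/2}\big).$$
Then $0\preceq\Theta\preceq I$, $\;|\Pi|\le2$, and $|\mathcal TR-W_0\Pi|\le2\eta$. From $\|Y\|\le1$ and (8) we get
$$\langle Y,\mathcal TR\rangle\ge\langle Y,W\Pi\rangle-16\eta=\langle\Theta,\Pi\rangle-16\eta.$$
Take $f(\sigma)=\max(\rho-\sigma,0)$. Since $\Pi\succeq\rho I-f(\Pi)$ and $f$ is nonincreasing,
$$\langle\Theta,\Pi\rangle\ge\rho\langle Y,W\rangle-\bar f(\Pi)\ge\rho\langle Y,W\rangle-\bar f(S)-\eta.$$
The density of $\mu$ is at most $2/\pi$, so $\int f\,d\mu\le\rho^2/\pi$. Lemma A.3 now gives
$$\mathbb E\langle Y,\mathcal TR\rangle\ge\rho^2(1-1/\pi)-23\eta\ge\rho^2/3$$
for small $\eta$. Thus $D=\mathcal T^*(Y)$ satisfies (9) with $\alpha=\rho^2/3$. ∎

## B Proof of Proposition 3.3

A CountSketch $\Omega$ with $d$ rows has, independently in each column, one random sign in a uniformly random row. Expanding the second moment gives the standard facts
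$$\mathbb E\,\Omega^T\Omega=I,\qquad \mathbb E\|G_1^T(\Omega^T\Omega-I)G_2\|_F^2\le\frac2d\|G_1\|_F^2\|G_2\|_F^2. \tag{10}$$

Take independent sketches $\Omega_1$ and $\Omega_2$ with $\ell$ and $\ell'=\lceil16\ell/\eta^2\rceil$ rows. With $\lambda=\eta\nu/4$, put
$$F=R\Omega_1^T,\qquad P=F(F^TF+\lambda^2I)^{-1/2},\qquad Q=(\Omega_2P)^T(\Omega_2R).$$
Then $\|P\|\le1$ and $\|P\|_F^2\le\ell$. Conditional on $\Omega_1$, the matrix $Q$ has mean $P^TR$, and (10) gives
$$\mathbb E\|Q-P^TR\|_F^2\le\tfrac18\eta^2\|R\|_F^2. \tag{11}$$
In particular, $\mathbb E\|Q\|_F^2\le2n\nu^2$.

We have $PP^TR=FZ_*$, where $Z_*$ minimizes $\|R-FZ\|_F^2+\lambda^2\|Z\|_F^2$. Let $V$ hold the leading $r$ right singular vectors of $R$, and compare $Z_*$ with $Z=\Omega_1VV^T$. For this choice $\mathbb E\|Z\|_F^2=r$, and
$$R-FZ=(R-R_{(r)})+R(I-\Omega_1^T\Omega_1)VV^T.$$
The two terms on the right are orthogonal. By (10) and (2), and because $\nu\le2|R|$,
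$$\mathbb E|R-PP^TR|^2\le|R-R_{(r)}|^2+\frac{2r}{\ell}|R|^2+\frac{\lambda^2r}{n}\le|R-R_{(r)}|^2+\tfrac38\eta^2|R|^2.$$
If $|R_{(r)}|>\eta\nu$, then $|R-R_{(r)}|^2\le(1-\eta^2)|R|^2$. Adding the variance bounded in (11) proves the claimed inequality.

It remains to count the work. Applying the sketches to $A$, $B$ and $C$ takes $\tilde O(n^2)$ time. We then form
$$F=A(B\Omega_1^T)-C\Omega_1^T,\qquad \Omega_2R=(\Omega_2A)B-\Omega_2C.$$
The matrix $P$ is the upper block of the polar factor of the tall matrix $\binom{F}{\lambda I}$, whose condition number is $n^{O(1)}$. So $O(\log n)$ steps of (1), forming the small Gram matrix first, compute $P$ to inverse-polynomial accuracy. Each step enlarges earlier rounding errors by a bounded factor, so $O(\log n)$ bits suffice.

Every product used here, including the one that gives $Q$, has one dimension $O(n)$ and two dimensions $O(k)$. Each therefore splits into $O(n/k)$ products of order $k$. ∎

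## C Proof of Theorem 3.1

We may assume $\tau+\varepsilon<3$. Splitting entries into bits costs a polylogarithmic factor, so it suffices to multiply $0/1$ matrices.

Suppose that we have a multiplication algorithm with exponent $a\in[\tau+\varepsilon,3]$. By repetition, we make its failure probability negligible. We use it for the exact products in Algorithm 1, and we show that the resulting algorithm has a smaller exponent. Put
$$\zeta=\varepsilon/5,\qquad \beta=\varepsilon\zeta/4,\qquad k_0=\lceil n^{1-\beta}\rceil.$$

**(i) Correctness of Algorithm 1.** For a fixed $n\times n$ matrix $G$, the average of $\|Gz\|_2^2$ over $O(\log n)$ random sign vectors estimates $\|G\|_F^2$ to any fixed relative accuracy, with failure probability $n^{-100}$ (Avron and Toledo, 2011). This implements step 3 and the test in time $\tilde O(n^2)$.

Consider a call in which the known bound on $\|A\|\|B\|$ is at most $t\sqrt n\log^2n$. While $\nu>t$, the state is admissible. By Propositions 3.2 and 3.3, at least one of the two kinds of candidate $G$ satisfies $\mathbb E|R-G|^2\le(1-c)|R|^2$.

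By Markov's inequality, this candidate has $|R-G|\le(1-c/4)|R|$ with probability at least $c/2$. The event $\|Q\|_F^2>8n\nu^2/c$ has probability at most $c/4$. So each attempt passes with probability at least $c/4$, and $O(\log n)$ attempts suffice except with probability $n^{-100}$. The gaps between these thresholds and those of the test absorb the rounding of the candidates.

A recursive call adds error at most $c\nu/24\le c|R|/12$. Every pass through step 5 therefore multiplies $|R|$ by at most $1-c/12$.

A recursive call has $\|P\|\|Q\|=O(\nu\sqrt n)$, so it meets our assumption on the factors. It starts from a residual $|PQ|\le2\nu$ and has tolerance $c\nu/24$. Hence it makes at most
$$b=\lceil(12/c)\ln(96/c)\rceil$$
passes. This number does not depend on $K$, and we now fix $K$ with $b\le K^{\varepsilon/4}$.

The depth of the recursion is $O(\log n)$, and below the root the scales change by bounded factors per level. All stored numbers can therefore have $O(\log n)$ bits.

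**(ii) Exact thin products.** Split the desired product into $O(n^\beta)$ products $AB$ of inner dimension $k_0$. For each of them, work modulo $2^s$, where $s=\lceil\log_2(n+1)\rceil$. Randomly permute the rows of $A$ and the columns of $B$. Draw uniform matrices $F,G$ modulo $2^s$ and use
$$AB=(A+F)(B+G)-(A+F)G-F(B+G)+FG.$$
Splitting into bits gives $4s^2$ products. In each of them the two factors are independent uniform $0/1$ matrices, and they are also independent of the permutations. Row and column sums reduce each product to one of uniform $\pm1$ matrices. These have norm $O(\sqrt n)$ except with probability $e^{-n}$.

Call Algorithm 1 on each such pair with $t=\sqrt n/(8s)$. The assumption in (i) holds, and the call makes $O(\log n)$ passes. Its squared Frobenius error is at most $n^2/(64s^2)$. After rounding to integers, at most a fraction $1/(16s^2)$ of the entries are wrong.

For each call, the set of wrong positions is independent of the permutations. By a union bound over the calls, a fixed entry of the original product is wrong with probability at most $1/4+o(1)$. Taking entrywise majorities over $O(\log n)$ repetitions gives the exact product with high probability.

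**(iii) Running time.** Each thin product generates $\tilde O(b^j)$ calls at depth $j$, with inner dimension at most $k_0/K^j$. The recursion ends when $K^j=O(n^\zeta)$. The total number of calls is therefore
$$\tilde O(n^{\beta+\varepsilon\zeta/4})=\tilde O(n^{\varepsilon\zeta/2}).$$
There are three kinds of work.

- *Orthogonalization and bookkeeping.* In a call that does not end at step 1, we have $r=\Omega(n^{1-\zeta})$, and so $N=\tilde O(n^{1+\zeta})$. The total cost is
$$\tilde O(n^{\varepsilon\zeta/2+\tau(1+\zeta)})=O(n^{\tau+\varepsilon}).$$

- *Products in step 1.* Each splits into $O(n^{2\zeta})$ products of order $n^{1-\zeta}$ and costs $\tilde O(n^{a-\zeta(a-2)})$. Since $a-2\ge\varepsilon$, the total is $\tilde O(n^{a-\varepsilon\zeta/2})$.

- *Products in Proposition 3.3.* A call at depth $j$ spends $\tilde O(n(k_0/K^j)^{a-1})$ on them. Since $b\le K^{a-1}$, the total is
$$\tilde O(n^{1+\beta}k_0^{a-1})=\tilde O(n^{a-\beta(a-2)})\le\tilde O(n^{a-\beta\varepsilon}).$$

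We stop any run that exceeds these bounds, which happens with negligible probability. The new algorithm has exponent at most
$$\max\{\tau+\varepsilon,\;a-\beta\varepsilon/2\}.$$
The decrement does not depend on $a$. Starting from $a=3$, we reach $\tau+\varepsilon$ after finitely many applications. ∎

## D Proof of Theorem 4.1

Let $m=\lfloor N/3\rfloor$. Consider the nonempty open set of inputs with distinct singular values in $(a,1)$, such that each of the largest $m$ exceeds each of the smallest $m$ by a factor greater than $(1+\delta)/(1-\delta)$.

Descend the computation tree, shrinking this set as necessary. Each tested value or radicand either vanishes identically or has a constant sign on a smaller open set. We obtain an open set on which one path is followed and all intermediate values are analytic. Let this path contain $s$ multiplications, divisions and square roots.

Pick a point of this set. Linear changes of coordinates do not affect $s$, so we may assume that the point is a diagonal matrix $\Sigma$ with output $D=\operatorname{diag}(d_i)$. Restrict to inputs $X=(I+K)\Sigma$, where $K$ is now a small skew-symmetric matrix. Expand the output by degree in $K$:
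$$Y=D+Y_1+Y_2+\cdots.$$
As in Strassen (1973), each nonlinear operation adds at most one product of two linear forms to the span of the quadratic parts. Indeed, writing subscripts for degrees, the quadratic part of $h$ is
$$h_2=\begin{cases}f_0g_2+f_2g_0+f_1g_1,&h=fg,\\ (f_2-h_0g_2-h_1g_1)/g_0,&h=f/g,\\ (f_2-h_1^2)/(2h_0),&h=\sqrt f.\end{cases}$$
So all entries of $Y_2$ lie in the span of $s$ such products.

The singular vectors are preserved, so $X^TY$ and $YX^T$ are symmetric. Put $Z=Y_1-KD$. In degree one, these conditions say that $\Sigma Z$ and $Z\Sigma$ are symmetric. The $\sigma_i$ are distinct and positive, so $Z$ is diagonal.

In degree two, the matrix $\Sigma Y_2-\Sigma KY_1$ is symmetric. For every pair $i,l$ with $K_{il}=0$, this gives
$$\sigma_i(Y_2)_{il}-\sigma_l(Y_2)_{li}=(\sigma_id_l-\sigma_ld_i)(K^2)_{il}. \tag{12}$$

Let $I_1$ index the largest $m$ singular values, $I_3$ the smallest $m$, and $I_2$ another $m$. Set $K_{I_1I_2}=A$ and $K_{I_2I_3}=B$. Complete $K$ by skew-symmetry, with zeros elsewhere. Then $(K^2)_{I_1I_3}=AB$.

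For $i\in I_1$ and $l\in I_3$, the coefficient in (12) is nonzero, because
$$\sigma_i/\sigma_l>(1+\delta)/(1-\delta)\ge d_i/d_l.$$
Every entry of $AB$ is therefore a linear combination of the same $s$ products of linear forms in $(A,B)$. The bilinear part of each such product has rank at most two. Hence $\mathrm R(m)\le2s$. ∎
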